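\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{openquestion}{Open Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{The Exact Sample-Adaptivity Exponent of Multi-Distribution Learning\\ at Every Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

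\begin{abstract}
In Multi-Distribution Learning (MDL), a learner samples from $k$ distributions and must do well on all of them. For realizable data, VC dimension $d$ and $r$ rounds of sampling, Haghtalab, Montasser and Qiao showed that about $dk^{\Theta(1/r)}/\eps$ samples are necessary and sufficient, with an exponent between $1/r$ and $2/r$. We remove the realizability assumption and determine the exponent exactly. For every fixed $r$ and $\alpha>1$, and for $d\ge k$, the sample complexity of reaching error $\alpha\cdot\OPT+\eps$ is
\[
\widetilde\Theta\left(\frac{d\,k^{1/s}}{\eps}\right),\qquad s=1+\left\lfloor\frac{\alpha-1}{2\alpha-1}\,r\right\rfloor .
\]
The exponent is thus a staircase in $\alpha$, and the realizable case is its last step. For error $\OPT+\eps$ under the promise $\OPT\le\nu$, with $\nu+\eps<1/2$ fixed, the optimal exponent is $(2+\nu/\eps+o(1))/r$ as $r\to\infty$. We also give bounds that hold uniformly over the noise level. One algorithm attains all of the upper bounds, and the lower bounds hold against arbitrary improper, randomized learners.
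\end{abstract}

\section{Introduction}

A model that serves many populations is often trained in stages. One fits the model, finds the populations on which it is weak, and goes back for more of their data. Each return trip is slow, so only a few can be afforded. Noisy labels complicate this loop, because an error may either call for more data or be one that even the best model has to make. It is natural to ask how the two difficulties interact:
\begin{quote}\centering
\emph{With a fixed number of sampling rounds, how many samples does it take to come within a given factor of the best achievable error?}
\end{quote}

We answer this question for \emph{multi-distribution learning} (MDL)~\cite{BHPQ17,HJZ22}. The learner can sample from distributions $D_1,\dots,D_k$ and is judged by its largest error on any of them. The benchmark $\OPT$ is the smallest such error attained in a class of VC dimension $d$. With unlimited adaptivity, $\widetilde O((d+k)/\eps)$ samples suffice for error $\eps$ when $\OPT=0$~\cite{BHPQ17,CZZ18,NZ18}, and $\widetilde O((d+k)/\eps^2)$ samples suffice for error $\OPT+\eps$ in general~\cite{ZZCDL24}. Without adaptivity, $d+k$ turns into $dk$.

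Haghtalab, Montasser and Qiao~\cite{HMQ25} began the study of the range in between. When $\OPT=0$, they proved that the factor multiplying $d/\eps$ for $r$-round algorithms, which we call the \emph{overhead}, lies between roughly $k^{1/r}$ and $k^{2/r}$. For noisy data they gave a near sample-optimal algorithm with $\widetilde O(\sqrt k)$ rounds, together with lower bounds in an oracle model that do not extend to all learners. Their results do not say what a given number of rounds achieves once $\OPT>0$.

\paragraph{Our Contributions and Results}
Our main result is the exact exponent of the overhead for error $\alpha\cdot\OPT+\eps$, for every number of rounds $r$ and every approximation factor $\alpha$, with no assumption on $\OPT$. For each integer $1\le b<r/2$, the overhead drops from $k^{1/b}$ to $k^{1/(b+1)}$ precisely when $\alpha$ reaches $(r-b)/(r-2b)$, and it has no other jumps. For example, with seven rounds the overhead is
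\[
k\ \text{ for }\alpha\in(1,\tfrac65),\qquad k^{1/2}\ \text{ for }\alpha\in[\tfrac65,\tfrac53),\qquad k^{1/3}\ \text{ for }\alpha\in[\tfrac53,4),\qquad k^{1/4}\ \text{ for }\alpha\ge4 .
\]
For $d\ge k$, our upper and lower bounds match up to logarithmic factors in $k$ and $1/\eps$, including at the jumps.

We then consider error $\OPT+\eps$ under the promise $\OPT\le\nu$. Here the tradeoff is governed by $\theta r$, where $\theta=\eps/(\nu+2\eps)$: noise makes $r$ rounds worth only $\theta r$. For fixed $\nu$ and $\eps$ we find the exponent asymptotically in $r$, including its leading constant. For general parameters we find it up to a constant factor. When $1/\eps$ is at most a small power of $k$, this determines, up to a constant factor, how many rounds a near sample-optimal learner needs at each noise level. Table~\ref{tab:results} summarizes these results.

Our algorithm multiplies the sample size of each distribution by a factor that grows with a Hellinger-type measure of its excess error, and it returns a trimmed mean of its $r$ hypotheses. The lower bound shows that, for the approximation factor, nothing better than this trimmed mean can be extracted from $r$ rounds. We encode a sequence of votes in each example so that a learner can decode only one more vote per round. The problem then reduces to a finite question about subsets of $[r]$, which we solve exactly.

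\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
Target Error & Sample Complexity & Round Complexity & Reference\\
\midrule
$\eps$, with $\OPT=0$ & $\widetilde O((k^{2/r}d+k)/\eps)$ & $r$ & \cite{HMQ25}\\
$\eps$, with $\OPT=0$ & $\widetilde\Omega(k^{1/r}d/(r\eps))$ & $r$ & \cite{HMQ25}\\
$\alpha\OPT+\eps$, fixed $\alpha>2$ & $\widetilde O((d+k)/\eps)$ & $O(\log k)$ & \cite{NZ18}\\
$\OPT+\eps$ & $\widetilde O((d+k)/\eps^2)$ & $O(\log(k)/\eps^2)$ & \cite{ZZCDL24}\\
$\OPT+\eps$ & $\widetilde O((d+k)/\eps^2)$ & $\widetilde O(\sqrt k)$ & \cite{HMQ25}\\
\midrule
$\alpha\OPT+\eps$, fixed $\alpha>1$ & $\widetilde\Theta(k^{1/s}d/\eps)$ & fixed $r$ & Theorems~\ref{thm:up-inf} and~\ref{thm:low-inf}\\
$\OPT+\eps$, fixed $\nu,\eps$ & $d\,k^{(1+o(1))/(\theta r)}$ & fixed large $r$ & Theorem~\ref{thm:fixed}\\
$\OPT+\eps$, with $\OPT\le\nu$ & $\widetilde O(d/(\theta\eps))$ & $\Theta\big(\frac{\log k}{\theta\log(\theta^{-1}\log k)}\big)$ & Corollary~\ref{cor:rounds}\\
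\bottomrule
\end{tabular}
\caption{Earlier bounds (top) and ours (bottom, shown for $d\ge k$). Here $s=1+\lfloor r(\alpha-1)/(2\alpha-1)\rfloor$ and $\theta=\eps/(\nu+2\eps)$. The last row assumes that $\nu+\eps\le1/4$ and that $1/\eps$ is at most a small power of $k$.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Multi-Distribution Learning}
The model originates with Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17}, and multiplicative weights gave sharper realizable bounds in~\cite{CZZ18,NZ18}. Nguyen and Zakynthinou~\cite{NZ18} also studied the guarantee $\alpha\OPT+\eps$, with $\alpha>2$ for deterministic predictors and $\alpha>1$ for randomized ones. The agnostic sample complexity was found in~\cite{HJZ22,ZZCDL24,Pen24}. Zhang and Zhou~\cite{ZZ25} refined it to $\widetilde O((d+k)(\nu+\eps)/\eps^2)$, and Hanashiro, Shetty and Jaillet~\cite{HSJ26} treated bounded label noise. These papers do not impose a budget on rounds.

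\paragraph{Limited Adaptivity}
Budgets on rounds have been studied for bandits~\cite{AAAK17} and submodular maximization~\cite{BS18}. The work closest to ours is~\cite{HMQ25}. Besides the results above, it obtains overhead $\sqrt k$ in three rounds for realizable data, and it sketches how boost-by-majority~\cite{Fre95} can improve the realizable bound for small $r$. Our lower bound borrows from its oracle lower bounds the idea of hidden indices that are revealed one round at a time.

\paragraph{Origins of Our Tools}
Training samples are reused across iterations in~\cite{ZZCDL24}. Our argument about unnormalized weights is in the style of Clarkson~\cite{Cla95}. Reusing a holdout set by counting the possible transcripts is an idea from adaptive data analysis~\cite{DFH15,BH15}. The trimmed mean is a classical robust estimator, and Guo and Kong~\cite{GK24} proved it optimal for aggregating experts of whom some are adversarial. Such a result does not give a lower bound for MDL, where the learner sees samples and is free to form any hypotheses it likes. Our encoding of votes uses random polynomials as in Shamir's secret sharing~\cite{Sha79}.

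\section{Preliminaries}

\paragraph{The Learning Model}
Let $\calH\subseteq\{0,1\}^{\calX}$ have VC dimension at most $d$, where $d\ge1$. Let $D_1,\dots,D_k$, with $k\ge2$, be unknown distributions over $\calX\times\{0,1\}$. As usual in agnostic MDL, the output may be randomized. A \emph{predictor} is a map $F:\calX\to[0,1]$ that gives the probability of predicting $1$, and $\err(F,D)=\Ex_{(x,y)\sim D}|F(x)-y|$. We write $\err(F,S)$ for the empirical error on a sample $S$. We set
\[
\OPT=\min_{h\in\calH}\max_{i\in[k]}\err(h,D_i),
\]
let $h^\star$ be a minimizer, and make the usual measurability assumptions.

At the start of each round, an \emph{$r$-round algorithm} decides how many examples to draw from each $D_i$, using what it saw in earlier rounds. Its \emph{sample complexity} is the largest total it can draw. It \emph{achieves error $\beta$} if its output satisfies $\max_i\err(F,D_i)\le\beta$ with probability at least $1-\delta$. Throughout, $\eps\in(0,1/2)$ and $\delta\in(0,1/3]$, and lower bounds are for $\delta=1/3$. An $r$-round algorithm is also an $r'$-round algorithm for every $r'\ge r$.

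\paragraph{Notation and a Counting Bound}
We write $u_+=\max\{u,0\}$ and $\clip(u)=\min\{u_+,1\}$. The notations $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide polylogarithmic factors. By the Sauer--Shelah lemma~\cite{Sau72}, a class of VC dimension at most $d$ labels any $n$ points in at most $\sum_{j\le d}\binom nj$ ways. We use this through the inequality
\begin{equation}\label{eq:sauer}
\sum_{j\le d}\binom nj\le\gamma^{-d}(1+\gamma)^n\le\gamma^{-d}e^{\gamma n}\qquad\text{for all }\gamma\in(0,1].
\end{equation}

\section{Sample-Adaptivity Tradeoff at Every Approximation Factor}\label{sec:approx}

For $r\ge1$, $\alpha\ge1$ and integers $0\le b<r/2$, define
\[
s(r,\alpha)=1+\left\lfloor\frac{\alpha-1}{2\alpha-1}\,r\right\rfloor,\qquad \alpha_b=\frac{r-b}{r-2b}.
\]
We call the numbers $\alpha_b$ \emph{thresholds}. Since $\alpha_b\le\alpha$ is equivalent to $b(2\alpha-1)\le r(\alpha-1)$, the largest $b<r/2$ with $\alpha_b\le\alpha$ is $s(r,\alpha)-1$.

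\subsection{Overview of Upper Bound}

\begin{thm}[Informal version of Theorem~\ref{thm:up}]\label{thm:up-inf}
Fix $r$ and $\alpha>1$, and let $s=s(r,\alpha)$. Algorithm~\ref{alg:main} achieves error $\alpha\OPT+\eps$ in $r$ rounds with $\widetilde O(k^{1/s}(d+k)/\eps)$ samples. If $\alpha$ is not a threshold, $\widetilde O((k^{1/s}d+k)/\eps)$ samples suffice.
\end{thm}

The algorithm does not need to know $\OPT$. It has a trimming level $b<r/2$, a gain $\Lambda>0$ and a tolerance $\zeta\in(0,1]$, from which it computes
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\lceil\log_2(2k)\rceil,\qquad T=\binom{r+\ell}{\ell},\qquad L=\ln\frac{12krT}{\delta},\\
\Delta=4d\ln\frac{16}{\zeta^2},\qquad m=\left\lceil\frac{8L}{\zeta^2}\right\rceil,\qquad n_0=m+\left\lceil\frac{r\Lambda\Delta}{k}\right\rceil .
\end{gathered}
\end{equation}
Since $T\le(r+1)^\ell$, we have $L=O(\log k\log(2r)+\log(1/\delta))$.

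\begin{algorithm}[ht]
\caption{Multiplicative Sampling with a Trimmed Vote}\label{alg:main}
\DontPrintSemicolon
\KwIn{Sample access to $D_1,\dots,D_k$, class $\calH$, and parameters $r,b,\Lambda,\zeta,\delta$.}
Set $W_{1,i}=1$ and $S_i=\emptyset$ for all $i\in[k]$.\;
\For{$t=1,\dots,r$}{
For each $i$, set the \emph{level} $j_{t,i}=\min\{\ell,\lceil\log_2W_{t,i}\rceil\}$ and extend $S_i$ to $n_02^{j_{t,i}}$ samples from $D_i$. If $t=1$, also draw a separate validation set $V_i$ of $m$ samples from $D_i$.\;
Choose $h_t\in\calH$ minimizing $\max_i\err(h,S_i)$, by a fixed rule. Let $\hat\nu_t$ be the minimum.\;
For each $i$, set $\xi_{t,i}=\Lambda\big(\sqrt{\err(h_t,V_i)}-\sqrt{\hat\nu_t}-2\zeta\big)_+^2$ and $W_{t+1,i}=W_{t,i}(1+\xi_{t,i})$.\;
}
\KwOut{The trimmed mean $F_b(x)=\clip\Big(\frac{\sum_{t=1}^rh_t(x)-b}{r-2b}\Big)$.}
\end{algorithm}

\paragraph{Technical Overview}
Measure how much $h$ overfits $S_i$ by $|S_i|\big(\sqrt{\err(h,D_i)}-\sqrt{\err(h,S_i)}\big)^2$. Beyond a small tolerance, the total overfitting on all $k$ samples is at most $\Delta=\widetilde O(d)$, whatever their sizes are. Each increase $W_{t,i}\xi_{t,i}$ of a weight can be charged to this shared budget, so the total weight grows additively and never exceeds $2k$. This bounds the number of samples, and it also gives
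\[
\prod_{t=1}^r(1+\xi_{t,i})\le2k\qquad\text{for every }i .
\]
Hence all but $b$ of the numbers $\xi_{1,i},\dots,\xi_{r,i}$ are at most $(2k)^{1/(b+1)}$. With $\Lambda$ of order $k^{1/(b+1)}/\eps$, all but $b$ of the hypotheses therefore have error close to $\OPT$ on $D_i$. Trimming neutralizes the other $b$ at the price of a factor $\alpha_b$.

When $\alpha=\alpha_b$ there is no multiplicative slack, and this argument would give a rate of $1/\eps^2$. We recover the rate $1/\eps$ from a dichotomy. Either the $b$-th worst hypothesis is fairly good, and then trimming costs less than $\alpha_b$, or it is bad, and then the product bound forces the remaining hypotheses to be especially good. Appendix~\ref{app:up} has the proofs.

\subsection{Overview of Lower Bound}

\begin{thm}[Informal version of Theorem~\ref{thm:low}]\label{thm:low-inf}
Fix $r$ and $\alpha\ge1$, and let $s=s(r,\alpha)$. In the worst case, every $r$-round algorithm that achieves error $\alpha\OPT+\eps$ needs $\Omega(k^{1/s}d/\eps)$ samples.
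\end{thm}

\begin{rem}
For large $\alpha$ we have $s=\lceil r/2\rceil$, and the hard instances are then realizable. So the last step of the staircase also closes the gap between $1/r$ and $2/r$ in~\cite{HMQ25}. In that case the output can be made deterministic, since rounding a predictor at $1/2$ at most doubles its error.
\end{rem}

In our instances the label is a uniform bit, and each example carries $r+1$ \emph{votes} on it. The first vote is visible. Each later vote is encrypted with its own key, and a hypothesis in $\calH$ that holds all the keys outputs the last vote. A key can be learned only from many examples on which its vote differs from the previous one. Such examples come from a few distributions, which cannot be recognized before the previous vote is decoded. A learner with few samples therefore decodes one vote per round, and it has to predict from the first $r$ votes alone.

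To see how the thresholds arise, take $r=3$ and three special distributions, each hidden among about $k/3$ decoys. On the first, exactly vote $1$ is wrong. On the third, exactly vote $3$ is wrong. On the second, the set of wrong votes is $\{2,3\}$ with probability $\nu$, is $\{1,2\}$ with probability $\nu$, and is empty otherwise. The fourth vote is correct on the first and third distributions and copies vote $3$ on the second, so $\OPT\le\nu$. Because the label is uniform, a set of wrong votes looks the same as its complement. A predictor that does well on the first and third distributions must therefore err on both noisy patterns of the second. Its error there is about $2\nu$, so any $\alpha<2$ requires overhead $\Omega(k)$.

In general, a distribution can be hidden $s$ times, each time among about $k^{1/s}$ groups of decoys. Its votes may be arbitrary in the corresponding $s$ rounds. The difficulty is that its votes can change only next to these rounds, since any other change would leak a key too early. Appendix~\ref{app:low} shows that the ratio $(r-s)/(r-2s)$ can be forced in spite of this restriction.

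\section{Sample-Adaptivity Tradeoff at Every Noise Level}\label{sec:noise}

In this section the learner is promised that $\OPT\le\nu$ and must achieve error $\OPT+\eps$. We call this the \emph{$(\nu,\eps)$-problem}, and we set $\theta=\eps/(\nu+2\eps)\in(0,1/2]$. The proofs are in Appendix~\ref{app:noise}.

\begin{thm}\label{thm:fixed}
Fix $r\ge1$, $\nu\ge0$ and $\eps>0$ with $\nu+\eps<1/2$, and let $s=\lceil\theta r\rceil$. The $(\nu,\eps)$-problem can be solved in $r$ rounds with $O(dk^{1/s}+k\log(k/\delta))$ samples. For all large $d$ and $k$, some class of VC dimension at most $d$ requires $\Omega(dk^{1/(\theta r+10\sqrt r)})$ samples in $r$ rounds. If $\nu\le1/(s+1)$ and $\theta r\le(1-2\nu)s$, the lower bound improves to $\Omega(dk^{1/s})$. The hidden constants depend on $r$, $\nu$ and $\eps$.
\end{thm}

So the optimal exponent is $(2+\nu/\eps+o(1))/r$ as $r\to\infty$. The next theorem gives up a constant factor in the exponent and in return has absolute constants.

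\begin{thm}\label{thm:uniform}
Let $\nu+\eps\le1/4$ and $r\ge1/\theta$. The $(\nu,\eps)$-problem can be solved in $r$ rounds with
\[
O\left(\frac{d\log(1/\eps)}{\eps}\Big(k^{2/(\theta r)}\log^2k+\frac{\log k}{\theta}\Big)+\frac{k\,(\log k\log r+\log(1/\delta))}{\theta\eps}\right)
\]
samples. If $k\ge2r$ and $d\ge24r\ln(4r)$, some class of VC dimension at most $d$ requires $\Omega\big(dk^{1/(5\theta r)}/(\eps r^4)\big)$ samples in $r$ rounds.
\end{thm}

The upper bound is the rate $\widetilde O((d+k)/(\theta\eps))$ of~\cite{ZZ25} for unlimited adaptivity, plus a term in which the overhead multiplies only the realizable rate $d/\eps$.

\begin{cor}\label{cor:rounds}
For every constant $c\ge5$ there is $c'>0$ such that the following holds for large $k$. Let $d\ge k$, $\eps\ge k^{-c'}$, $\nu+\eps\le1/4$ and $\delta=1/3$. In the worst case over $\calH$, the number of rounds needed to solve the $(\nu,\eps)$-problem with $\frac{d}{\theta\eps}\ln^ck$ samples is
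\[
\Theta\left(\frac{\log k}{\theta\log(\theta^{-1}\log k)}\right).
\]
\end{cor}

For $\nu=1/8$, $d=k$ and $\eps=k^{-c'}$, this is $k^{\Omega(1)}$. As a by-product, $\widetilde O((d+k)/\eps^2)$ samples and $\mathrm{polylog}(k/\eps)$ rounds cannot be had together, a possibility raised in~\cite[Open Question~1]{HMQ25}.

\section{Discussion}

For every number of rounds and every approximation factor, the optimal exponent of the overhead is the one attained by a trimmed mean of min-max empirical risk minimizers. Our lower bound for a given factor uses a small noise rate. When the noise rate is prescribed, Theorem~\ref{thm:fixed} is exact only for some parameters, and it is asymptotically exact in $r$ for the rest.

\begin{openquestion}
What is the exact exponent of the $(\nu,\eps)$-problem for each triple $(r,\nu,\eps)$? Is it always the reciprocal of an integer?
\end{openquestion}

We have not optimized the polynomial factors in $r$, nor the additive term that dominates when $d$ is much smaller than $k$.

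\newpage
\appendix

\section{Upper Bound at Every Approximation Factor}\label{app:up}

\begin{thm}[Formal version of Theorem~\ref{thm:up-inf}]\label{thm:up}
Let $r\ge1$, $\alpha>1$ and $s=s(r,\alpha)$. With $b=s-1$ and suitable $\Lambda$ and $\zeta$, Algorithm~\ref{alg:main} achieves error $\alpha\OPT+\eps$ on every instance. Its sample complexity is
\[
O\left(\frac{k^{1/s}d\log(1/\eps)+k\log(k/\delta)}{\eps}\right)\ \text{ if }\alpha>\alpha_b,
\qquad
O\left(k^{1/s}\cdot\frac{d\log(k/\eps)+k\log(k/\delta)}{\eps}\right)\ \text{ if }\alpha=\alpha_b,
\]
where the hidden constants depend only on $r$ and $\alpha$.
\end{thm}

The proof uses three lemmas. The first is a deviation inequality for $\psi(p,p')=(\sqrt p-\sqrt{p'})^2$, proved by the symmetrization method of~\cite{VC71}.

\begin{lem}[Total Overfitting]\label{lem:dev}
Let $S_i$, for $i\in I$, be independent samples of sizes $n_i\ge1$ from $D_i$. Suppose that a class $\mathcal G$ labels any $2\sum_{i\in I}n_i$ points in at most $\Pi$ ways. Then
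\[
\Ex\sup_{h\in\mathcal G}\exp\Big(\frac14\sum_{i\in I}n_i\,\psi\big(\err(h,D_i),\err(h,S_i)\big)\Big)\le2^{|I|/2}\,\Pi .
\]
\end{lem}

\begin{proof}
Let $S_i'$ be an independent copy of $S_i$. The function $\psi(p,p')=p+p'-2\sqrt{pp'}$ is convex in $p$. By Jensen's inequality, replacing each $\err(h,D_i)$ by $\err(h,S_i')$ does not decrease the expectation.

Pair the examples of $S_i$ with those of $S_i'$, and swap each pair independently with probability $1/2$. This preserves the joint law. Condition on the examples before swapping, and bound the supremum by a sum over at most $\Pi$ labelings. Fix one labeling, and let $A_i$ and $A_i'$ count its mistakes on $S_i$ and $S_i'$ after swapping. The $i$-th summand in the exponent is
\[
\big(\sqrt{A_i'}-\sqrt{A_i}\big)^2\le X_i^2,\qquad\text{where } X_i=\frac{A_i'-A_i}{\sqrt{A_i'+A_i}},
\]
with $X_i=0$ if $A_i=A_i'=0$. The swaps do not change $A_i+A_i'$. So the $X_i$ are independent, and each is a sum of independent random signs whose coefficients have squares summing to at most $1$. For an independent standard Gaussian $Z$, this gives $\Ex e^{X_i^2/4}=\Ex e^{X_iZ/\sqrt2}\le\Ex e^{Z^2/4}=\sqrt2$. Multiplying over $i\in I$ completes the proof.
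\end{proof}

\begin{lem}[Sampling Guarantee]\label{lem:sampling}
For any $r\ge1$, $\Lambda>0$ and $\zeta\in(0,1]$, the following holds with probability at least $1-\delta$. Algorithm~\ref{alg:main} draws at most
\begin{equation}\label{eq:budget}
km+4kn_0=O\big(r\Lambda d\log(2/\zeta)+kL/\zeta^2\big)
\end{equation}
samples, and for all $i\in[k]$ and $t\in[r]$,
\begin{equation}\label{eq:guarantee}
\prod_{t'=1}^r(1+\xi_{t',i})\le2k,\qquad \sqrt{\err(h_t,D_i)}\le\sqrt{\OPT}+4\zeta+\sqrt{\xi_{t,i}/\Lambda}.
\end{equation}
\end{lem}

To make~\eqref{eq:budget} hold on every run, we stop the algorithm with an arbitrary output if it is about to exceed that budget. The proof concerns the algorithm without this stopping rule.

\begin{proof}
Imagine that $n_02^\ell$ training examples are drawn from each $D_i$ in advance. Let $S_i^{(j)}$ consist of the first $n_02^j$ of them, so that $S_i=S_i^{(j_{t,i})}$ in round $t$. For one fixed hypothesis $h$ and a sample $S$ of size at least $m$ from $D_i$, Lemma~\ref{lem:dev} and Markov's inequality give
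\begin{equation}\label{eq:single}
\Pr\Big[\big|\sqrt{\err(h,D_i)}-\sqrt{\err(h,S)}\big|>\zeta\Big]\le\sqrt2\,e^{-m\zeta^2/4}\le e^{-L}.
\end{equation}
We define three events, whose failure probabilities sum to less than $\delta$.

\paragraph{The Empirical Optimum}
Apply~\eqref{eq:single} to $h^\star$ and every $S_i^{(j)}$. Since $\ell+1\le T$, except with probability $k(\ell+1)e^{-L}\le\delta/12$,
\begin{equation}\label{eq:e1}
\sqrt{\hat\nu_t}\le\sqrt{\OPT}+\zeta\qquad\text{for all }t .
\end{equation}

\paragraph{Reusing the Validation Sets}
Fix $i$. The levels $j_{1,i},\dots,j_{r,i}$ form one of the $T$ nondecreasing sequences of length $r$ in $\{0,\dots,\ell\}$. For each such sequence, consider the run in which the levels of $i$ are forced to follow it, with all samples unchanged. The set $V_i$ influences the hypotheses only through the levels of $i$, so the hypotheses of each forced run are independent of $V_i$. The actual hypotheses are those of one of the forced runs. By~\eqref{eq:single} and a union bound, except with probability $krTe^{-L}=\delta/12$,
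\begin{equation}\label{eq:e2}
\big|\sqrt{\err(h_t,D_i)}-\sqrt{\err(h_t,V_i)}\big|\le\zeta\qquad\text{for all }t,i .
\end{equation}

\paragraph{The Shared Budget}
Fix a nonempty $I\subseteq[k]$ and levels $(j_i)_{i\in I}$. Write $n_i=n_02^{j_i}$, $n_I=\sum_{i\in I}n_i$ and $\psi_i(h)=\psi(\err(h,D_i),\err(h,S_i^{(j_i)}))$. Lemma~\ref{lem:dev} and~\eqref{eq:sauer} with $\gamma=\zeta^2/16$ give
\[
\Pr\Big[\exists h\in\calH:\sum_{i\in I}n_i(\psi_i(h)-\zeta^2)>\Delta\Big]
\le2^{|I|/2}\gamma^{-d}e^{2\gamma n_I-\zeta^2n_I/4-\Delta/4}
=2^{|I|/2}e^{-\zeta^2n_I/8}\le(\sqrt2e^{-L})^{|I|}.
\]
The sum over all $I$ and all levels is at most $\sum_{u\ge1}(\sqrt2k(\ell+1)e^{-L})^u\le\sum_{u\ge1}(\delta/8)^u\le\delta/7$. Outside this event, taking $I=\{i:\psi_i(h)>\zeta^2\}$ shows that
\begin{equation}\label{eq:e3}
\sum_{i=1}^kn_i(\psi_i(h)-\zeta^2)_+\le\Delta\qquad\text{for all }h\in\calH\text{ and all levels.}
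\end{equation}

\paragraph{Growth of the Weights}
Assume~\eqref{eq:e1}--\eqref{eq:e3}, and evaluate $\psi_i$ at the levels of round $t$. From~\eqref{eq:e2} and $\hat\nu_t\ge\err(h_t,S_i)$,
\[
\xi_{t,i}\le\Lambda\big(\sqrt{\psi_i(h_t)}-\zeta\big)_+^2\le\Lambda\big(\psi_i(h_t)-\zeta^2\big)_+ .
\]
We show by induction that $\sum_iW_{t,i}\le k+(t-1)k/r$ for $t\le r+1$. This is clear for $t=1$. If it holds for some $t\le r$, then $1\le W_{t,i}\le2k\le2^\ell$, so $n_0W_{t,i}\le|S_i|\le2n_0W_{t,i}$ in round $t$. By~\eqref{eq:e3}, the total weight then increases by $\sum_iW_{t,i}\xi_{t,i}\le\Lambda\Delta/n_0\le k/r$, as required.

It follows that $\sum_i|S_i|\le4kn_0$ and that $\prod_t(1+\xi_{t,i})=W_{r+1,i}\le2k$. Finally, the definition of $\xi_{t,i}$ gives $\sqrt{\err(h_t,V_i)}\le\sqrt{\hat\nu_t}+2\zeta+\sqrt{\xi_{t,i}/\Lambda}$. Together with~\eqref{eq:e1} and~\eqref{eq:e2}, this proves the second part of~\eqref{eq:guarantee}.
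\end{proof}

\begin{lem}[Error of the Trimmed Mean]\label{lem:trim}
For every distribution $D$ and every $U\subseteq[r]$ with $|U|=a\le b$,
\[
\err(F_b,D)\le\frac{1}{r-a-b}\sum_{t\notin U}\err(h_t,D).
\]
\end{lem}

\begin{proof}
Suppose that $M$ of the hypotheses err on $(x,y)$, and that $M'$ of these lie outside $U$. For either value of $y$, we have $|F_b(x)-y|=\clip\big(\frac{M-b}{r-2b}\big)$. Put $R=r-a-b$ and $c=b-a$, so that $0\le c<R$. Since $M\le M'+a$, the loss is at most $\clip\big(\frac{M'-c}{R-c}\big)$. This is at most $M'/R$, because either $M'/R\ge1$ or $\frac{M'-c}{R-c}\le\frac{M'}{R}$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Assume~\eqref{eq:guarantee} and fix $i$. Renumber the hypotheses so that the numbers $\xi_t=\xi_{t,i}$ satisfy $\xi_1\ge\dots\ge\xi_r$. The geometric mean of $1+\xi_1,\dots,1+\xi_s$ is at most $K=(2k)^{1/s}$. In particular, $\xi_t\le K$ for all $t>b$.

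\paragraph{Between Thresholds}
Let $\alpha=(1+\eta)\alpha_b$ with $\eta>0$, and set $\Lambda=K/\zeta^2$. Lemma~\ref{lem:trim} with $U=[b]$ gives
\[
\err(F_b,D_i)\le\alpha_b\big(\sqrt{\OPT}+5\zeta\big)^2\le\alpha\OPT+25\alpha_b(1+1/\eta)\zeta^2 .
\]
Choose $\zeta$ so that the last term equals $\eps$. Then~\eqref{eq:budget} is the first bound of the theorem.

\paragraph{At a Threshold}
Let $\alpha=\alpha_b$. Since $\alpha>1$, we have $b\ge1$. Set $\Lambda=1/\zeta^2$ and $u_t=5\zeta\sqrt{1+\xi_t}$, so that $\sqrt{\err(h_t,D_i)}\le\sqrt{\OPT}+u_t$. The numbers $1+\xi_b$ and $1+\xi_s$ are the two smallest among $1+\xi_1,\dots,1+\xi_s$, so their geometric mean is at most $K$. Hence
\[
u_s^2\le u_bu_s\le25\zeta^2K .
\]
Let $\alpha'=\frac{r-b+1}{r-2b+1}<\alpha$ and $c=\sqrt{\alpha/\alpha'}-1>0$. If $u_b\le c\sqrt{\OPT}$, then Lemma~\ref{lem:trim} with $U=[b-1]$ gives
\[
\err(F_b,D_i)\le\alpha'\big(\sqrt{\OPT}+u_b\big)^2\le\alpha\OPT .
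\]
Otherwise $\sqrt{\OPT}<u_b/c$, and Lemma~\ref{lem:trim} with $U=[b]$ gives
\[
\err(F_b,D_i)\le\alpha\big(\OPT+2u_s\sqrt{\OPT}+u_s^2\big)\le\alpha\OPT+25\alpha(1+2/c)\zeta^2K .
\]
Choose $\zeta$ so that the last term equals $\eps$. Then $\Lambda=O(K/\eps)$, and~\eqref{eq:budget} is the second bound of the theorem.
\end{proof}

\section{Lower Bound at Every Approximation Factor}\label{app:low}

\begin{thm}[Formal version of Theorem~\ref{thm:low-inf}]\label{thm:low}
For every $r\ge1$ and $\alpha\ge1$ there are $c,\eps_0>0$ with the following property. For all $k\ge r+1$, $d\ge12r\ln(2r)$ and $\eps\le\eps_0$, there is a class of VC dimension at most $d$ on which every $r$-round algorithm that achieves error $\alpha\OPT+\eps$ has sample complexity at least $c\,dk^{1/s}/\eps$, where $s=s(r,\alpha)$. If $s=\lceil r/2\rceil$, this holds even for algorithms that are correct only on realizable instances.
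\end{thm}

\subsection{Reduction to a Finite Problem}

In the next definition, $E$ stands for the set of wrong votes on an example, and $B$ for the set of rounds in which a distribution is hidden. We write $\overline E=[r]\setminus E$.

\begin{defn}[Scenarios and families]
A \emph{scenario with noise $\nu$} is a pair $(B,P)$, where $B\subseteq[r]$ and $P$ is the law of a random set $E\subseteq[r]$ such that:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $\Pr[t\in E]\le\nu$ for every $t\in[r]\setminus B$;
\item if $t$ and $t+1$ both lie in $[r]\setminus B$, then $E$ always contains both or neither.
\end{enumerate}
An \emph{$(r,s,\nu,\beta)$-family of size $J$} consists of scenarios $(B_j,P_j)$, $j\in[J]$, with noise $\nu$ and $|B_j|\le s$, together with weights $w_j\ge0$ summing to $1$. We require that $\sum_jw_jP_j\ge\mu$ pointwise for some nonnegative measure $\mu$ of total mass $2\beta$ that satisfies $\mu(E)=\mu(\overline E)$ for all $E$.
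\end{defn}

\paragraph{Roadmap}
Lemma~\ref{lem:reduction} turns any family into a lower bound for MDL. Lemma~\ref{lem:family} constructs families in which $\beta/\nu$ tends to the threshold $\alpha_s$ as $\nu\to0$.

\begin{lem}\label{lem:reduction}
Let $s\ge1$, and suppose that an $(r,s,\nu,\beta)$-family of size $J\le k$ exists. Let $d\ge12r\ln(2r)$, $\pi\in(0,1]$ and $\beta'<\pi\beta$. Then there is a class of VC dimension at most $d$ on which every $r$-round algorithm that achieves error $\beta'$ whenever $\OPT\le\pi\nu$ has sample complexity
\[
\Omega\left(\frac{d\,(k/J)^{1/s}}{\pi\,r^2\log(2r)}\right),
\]
with an absolute hidden constant.
\end{lem}

\begin{lem}\label{lem:family}
Let $r,s\ge1$ be integers.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $2s\ge r$, there is an $(r,s,0,1/2)$-family of size $2$.
\item If $2s<r$, write $r-2s=ps+g$ with integers $p\ge0$ and $1\le g\le s$. For every $0<\nu\le g/(g+s)$, there is an $(r,s,\nu,\beta)$-family of size at most $r$ with
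\[
\beta=\frac{\nu\,(r-s)}{r-2s+2s\nu}.
\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:low} assuming Lemmas~\ref{lem:reduction} and~\ref{lem:family}]
If $2s\ge r$, take the family in part (a), which has $\nu=0$. Otherwise $\alpha_s>\alpha$ by the definition of $s$, and part (b) with a small enough $\nu$ gives $\beta>\alpha\nu$. In both cases $\kappa=\beta-\alpha\nu$ is positive and depends only on $r$ and $\alpha$. Set $\eps_0=\kappa/2$ and $\pi=2\eps/\kappa$. Whenever $\OPT\le\pi\nu$, the algorithm achieves error $\beta'=\alpha\pi\nu+\eps=\pi\beta-\eps$. Lemma~\ref{lem:reduction} now gives the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Set
\[
n=\left\lfloor\frac{d}{6r\ln(2r)}\right\rfloor\ge2,\qquad\lambda=\big\lfloor(k/J)^{1/s}\big\rfloor\ge1,\qquad N=\frac{(n-1)\lambda}{8\pi r}.
\]
The number $N$ has the order claimed in the lemma. Let $q>n$ be a prime, chosen large at the end. We describe a random instance with $\OPT\le\pi\nu$ on which every $r$-round algorithm with at most $N$ samples reaches error $\beta'$ with probability less than $2/3$. By averaging over its coins, we may assume that the algorithm is deterministic.

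\paragraph{The Hypothesis Class}
The domain consists of a dummy point $\bot$ and all tuples $(v,c_1,\dots,c_r)$ with $v\in\{0,1\}$ and $c_t\in\F_q^2$. We call $c_t$ the content of \emph{slot} $t$. A \emph{key} is a polynomial $f$ over $\F_q$ of degree less than $n$, and its graph is $\Gamma(f)=\{(z,f(z)):z\in\F_q\}$. For each tuple of keys $f_1,\dots,f_r$, the class contains the hypothesis that maps $\bot$ to $0$ and
\[
(v,c_1,\dots,c_r)\ \mapsto\ v\oplus\bigoplus_{t=1}^r\one[c_t\in\Gamma(f_t)] .
\]
The graphs of keys have VC dimension at most $n$. Indeed, if $n+1$ points lie on one graph, then every graph through $n$ of them also contains the last. By~\eqref{eq:sauer} with $\gamma=1/(2r)$, the class labels $u$ points in at most $(2r)^{nr}e^{u/2}$ ways. A shattered set therefore has size at most $nr\ln(2r)/(\ln2-\frac12)\le6nr\ln(2r)\le d$.

\paragraph{The Random Instance}
Draw keys $f_1,\dots,f_r$ and an address $a^\star\in[\lambda]^r$, all uniformly and independently. There is one distribution $D_{j,a}$ for each $j\in[J]$ and $a\in[\lambda]^{B_j}$. These number at most $J\lambda^s\le k$, and any remaining distributions are point masses at $(\bot,0)$. For the pair $(j,a)$, let
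\[
\tau=\min\big(\{t\in B_j:a_t\ne a^\star_t\}\cup\{r+1\}\big).
\]
An example from $D_{j,a}$ is $(\bot,0)$ with probability $1-\pi$. Otherwise it is generated as follows.
\begin{enumerate}[leftmargin=*]
\item Draw a uniform label $y$ and, independently, $E\sim P_j$. Set $e_t=\one[t\in E]$ for $t<\tau$.
\item If $\tau-1\in[r]\setminus B_j$, set $e_\tau=\dots=e_{r+1}=e_{\tau-1}$. Otherwise set $e_\tau=\dots=e_{r+1}=0$.
\item Call slot $t\in[r]$ \emph{marked} if $e_t\ne e_{t+1}$. Independently for each $t$, draw $c_t$ uniformly from $\Gamma(f_t)$ if slot $t$ is marked, and uniformly from $\F_q^2\setminus\Gamma(f_t)$ if it is not.
\item Output $x=(y\oplus e_1,c_1,\dots,c_r)$ with label $y$.
\end{enumerate}
The $t$-th vote of Section~\ref{sec:approx} is $y\oplus e_t$. The hypothesis with keys $f_1,\dots,f_r$ predicts $y\oplus e_{r+1}$, so Step 2 and (S1) give $\OPT\le\pi\nu$. The construction has two further properties.
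\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For $t\le r$, the bits $e_1,\dots,e_t$ are determined by $j$, $a$, $E$ and $a^\star_1,\dots,a^\star_t$.
\item Slot $t$ can be marked only if $a_u=a^\star_u$ for some $u\in\{t,t+1\}\cap B_j$.
\end{enumerate}
Property (P1) holds because $a^\star_1,\dots,a^\star_t$ determine whether $\tau\le t$, and determine $\tau$ in that case. For (P2), suppose that slot $t$ is marked, so that $t<\tau$. If $t\in B_j$, then $a_t=a^\star_t$. If $t\notin B_j$, then Step 2 rules out $t+1=\tau$. So $t+1<\tau$, and (S2) forces $t+1\in B_j$, which gives $a_{t+1}=a^\star_{t+1}$.

\paragraph{Smoothing}
Let $\widetilde D_{j,a}$ be defined like $D_{j,a}$, except that unmarked slots are uniform on all of $\F_q^2$. The two distributions are within $r/q$ in total variation. The \emph{smoothed process} runs the algorithm on the $\widetilde D_{j,a}$. This changes the joint law of the address, the keys and the output by at most $Nr/q$ in total variation.

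\paragraph{Deferring the Keys}
Slot $t$ of an example is \emph{early} if the example is drawn in one of the rounds $1,\dots,t$. Let $M_t$ be the number of examples whose slot $t$ is both early and marked. Let $G_t$ be the event that $M_t\le n-2$ and that the $M_t$ points in these slots have distinct first coordinates. Put $G=\bigcap_tG_t$.

The \emph{deferred process} differs from the smoothed process in two ways. First, every early slot, marked or not, is filled with a fresh uniform point of $\F_q^2$. Second, the key $f_t$ is drawn only after round $t$. If $G_t$ holds, $f_t$ is uniform among the $q^{n-M_t}$ keys whose graphs contain the $M_t$ points. Otherwise $f_t=0$.

Consider a complete outcome in $G$, consisting of the address, the keys, and all examples together with their sets $E$. It has probability zero in both processes unless, for each $t$, the $M_t$ points lie on $\Gamma(f_t)$. If they do, then $f_t$ and these points contribute a factor $q^{-n}\cdot q^{-M_t}$ in the smoothed process and a factor $q^{-2M_t}\cdot q^{-(n-M_t)}$ in the deferred process. These are equal, and all other factors coincide. Hence \emph{every event contained in $G$ has the same probability in the two processes}. We work with the deferred process until the last step.

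\paragraph{Few Early Marks}
An example drawn in round $t$ is generated from $y$, the bits $e_1,\dots,e_t$, the keys $f_1,\dots,f_{t-1}$ and fresh randomness. Drawing $f_u$ requires only the slots $c_u$ and the bits $e_u,e_{u+1}$ of past examples. By (P1) and induction, everything that the algorithm sees in rounds $1,\dots,t$ can be generated without reading $a^\star_{t+1},\dots,a^\star_r$.

The requests in rounds $1,\dots,t$ depend only on what was seen in rounds $1,\dots,t-1$. So these requests, together with the coins that decide which requested examples are dummies, are independent of $(a^\star_t,\dots,a^\star_r)$. The expected number of non-dummy examples is at most $\pi N$. By (P2), $\Ex M_t\le2\pi N/\lambda$. Markov's inequality and a union bound over pairs of early slots now give
\begin{equation}\label{eq:good}
\Pr[G\text{ fails}]\le r\cdot\frac{2\pi N}{\lambda(n-1)}+\frac{rN^2}{q}=\frac14+\frac{rN^2}{q}.
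\end{equation}

\paragraph{Error on the Special Distributions}
For each $j$, call $(j,a)$ \emph{special} if $a$ agrees with $a^\star$ on all of $B_j$. Then $\tau=r+1$, and $(e_1,\dots,e_r)$ is the indicator vector $\one_E$. Let $F$ be the output. Let $Y$ be its error on the $w$-mixture of the smoothed special distributions, conditioned on a non-dummy example. The largest error of $F$ on the original instance is at least $\pi Y-r/q$.

Condition on any outcome in $G$ of everything except $f_r$. No example uses $f_r$, so $F$ is fixed. For $c\in\F_q^2$, let $Y(c)\in[0,1]$ be the error obtained when slot $r$ of the test example is filled with $c$ whenever it is marked. These numbers do not depend on $f_r$, and
\[
Y=\frac1q\sum_{z\in\F_q}Y\big(z,f_r(z)\big).
\]
The average $\overline Y$ of $Y(c)$ over all $c\in\F_q^2$ is the error when slot $r$ is uniform regardless of its mark. In that case $x$ is generated from the votes $(y\oplus e_1,\dots,y\oplus e_r)$ and independent randomness. So $F$ acts as some rule $\varphi:\{0,1\}^r\to[0,1]$ applied to the votes. Since $y$ is uniform, its error given $E$ is
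\[
\phi(E)=\tfrac12\varphi(\one_E)+\tfrac12\big(1-\varphi(\one_{\overline E})\big).
\]
Thus $\phi(E)+\phi(\overline E)=1$, and the symmetry of $\mu$ gives $\overline Y\ge\sum_E\mu(E)\phi(E)=\beta$.

The key $f_r$ is constrained at no more than $n-2$ points. Its other values are uniform and pairwise independent. Hence $Y$ has conditional mean at least $\beta-n/q$ and conditional variance at most $1/q$. Since $\beta'<\pi\beta$, Chebyshev's inequality shows that $\Pr[G\text{ and }\pi Y-r/q\le\beta']\to0$ as $q\to\infty$.

This bound and~\eqref{eq:good} transfer to the smoothed process. On the original instance, the algorithm therefore reaches error $\beta'$ with probability at most $1/4+o(1)$, where the $o(1)$ term tends to $0$ as $q\to\infty$, uniformly over all algorithms with at most $N$ samples. For large $q$ this is less than $2/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:family}}

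\begin{proof}
For $|A|\le s$, let $\mathsf{Pure}(A)$ be the scenario in which $B=A$ and $E=A$ always. It has noise $0$. For part (a), give weight $1/2$ to each of $\mathsf{Pure}(A)$ and $\mathsf{Pure}(\overline A)$, where $A=[\lceil r/2\rceil]$.

For part (b), let $O=\{1,3,\dots,2s-1\}$ and $B_0=\{2,4,\dots,2s\}$. Arrange $O$ in a cycle, and let $C_1,\dots,C_s$ be its arcs of $g$ consecutive elements, one for each starting point. Every element of $O$ lies in exactly $g$ arcs. For each $u\in[s]$, define a chain $A_{u,0}\subset A_{u,1}\subset\dots\subset A_{u,p}$ by
\[
A_{u,0}=B_0\cup C_u,\qquad A_{u,j}=[(j+1)s+g]\quad\text{for }1\le j\le p .
\]
Then $|A_{u,j}|=(j+1)s+g$ for all $0\le j\le p$. In particular, $|\overline{A_{u,p}}|=s$. We use three kinds of scenarios, with weights to be normalized later. Any probability not assigned below goes to $E=\emptyset$.

\begin{itemize}[leftmargin=*]
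\item \textbf{One hub, of weight $g$.} Here $B=B_0$. We take $E=\overline O$ with probability $\nu$, and $E=A_{u,0}$ with probability $\nu/g$ for each $u\in[s]$. These probabilities sum to $\nu(1+s/g)\le1$. A round $t\in O$ lies in $E$ with probability $g\cdot\nu/g=\nu$, and so does a round $t>2s$. This gives (S1). Two consecutive rounds outside $B_0$ must both exceed $2s$, and each possible $E$ contains all or none of the rounds exceeding $2s$. This gives (S2).

\item \textbf{A link for each $u\in[s]$ and $j\in[p]$, of weight $1$.} Write $A=A_{u,j-1}$ and $A'=A_{u,j}$. Here $B=A'\setminus A$, which has size $s$. We take $E=A'$ with probability $\nu$ and $E=\overline A$ with probability $\nu$; note that $\nu\le1/2$. A round in $A$ belongs only to the first of these sets, and a round outside $A'$ belongs only to the second. This gives (S1). Moreover, $A'$ is an initial interval that contains $\max A+1$, so no element of $A$ is adjacent to an element of $\overline{A'}$. This gives (S2).

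\item \textbf{The ends.} These are $\mathsf{Pure}(O)$, of weight $g\nu$, and $\mathsf{Pure}(\overline{A_{u,p}})$ for each $u\in[s]$, of weight $\nu$.
\end{itemize}

There are $2+s+ps\le r-s+1\le r$ scenarios. Their total weight is
\[
g+ps+\nu(g+s)\le r-2s+2s\nu .
\]
The hub puts mass $g\nu$ on $\overline O$, and an end puts the same mass on $O$. For each $u\in[s]$ and $0\le j\le p$, the hub or a link puts mass $\nu$ on $A_{u,j}$, and the next link or an end puts mass $\nu$ on $\overline{A_{u,j}}$. These contributions add up to a complement-invariant measure of total mass
\[
2\nu\big(g+(p+1)s\big)=2\nu(r-s).
\]
Dividing by the total weight, and scaling the measure down if necessary, gives the stated value of $\beta$.
\end{proof}

\section{Bounds at Every Noise Level}\label{app:noise}

\subsection{Proof of Theorem~\ref{thm:fixed}}

The families of Lemma~\ref{lem:family} lose a factor that depends on $\nu$. The following families avoid this loss by spending a few extra rounds on separating blocks of votes.

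\begin{lem}\label{lem:blocks}
Let $m$ and $1\le a\le m/2$ be integers, and let $\beta\in(0,1/2]$ satisfy $\beta(m-2a)\le\nu(m-a)$. Then there is an $(m^2,(a+1)m,\nu,\beta)$-family of size $\binom ma$.
\end{lem}

\begin{proof}
Split $[m^2]$ into $m$ consecutive blocks of length $m$. For $U\subseteq[m]$, let $I_U$ be the union of the blocks indexed by $U$. There is one scenario for each $U$ of size $a$, and the weights are uniform. The scenario has $B=I_U\cup\{m,2m,\dots,m^2\}$. With probability $1-\beta$ it sets $E=I_U$. With probability $\beta$ it sets $E=\overline{I_{U'}}$, where $U'$ is a uniform $a$-subset of $[m]\setminus U$.

A round outside $I_U$ lies in $E$ with probability $\beta(m-2a)/(m-a)\le\nu$, which is (S1). Consecutive rounds outside $B$ lie in the same block, which gives (S2). When $U$ is uniform, so is $U'$. Since $1-\beta\ge\beta$, we may take $\mu$ to be the sum over $U$ of a mass $\beta/\binom ma$ on $I_U$ and an equal mass on $\overline{I_U}$.
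\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For the upper bound, let $b=s-1$. Then $b<\theta r$, which is equivalent to $(\alpha_b-1)\nu<\eps$. Choose $\alpha>\alpha_b$ so close to $\alpha_b$ that $s(r,\alpha)=s$ and $(\alpha-1)\nu<\eps$. Apply Theorem~\ref{thm:up} with accuracy $\eps-(\alpha-1)\nu$. The resulting error is at most $\OPT+\eps$ whenever $\OPT\le\nu$.

For both lower bounds we use Lemma~\ref{lem:reduction} with $\pi=1$ and $\beta'=\nu+\eps$, so we need a family with $\beta>\nu+\eps$. Let $m$ be the least even integer with $m^2\ge r$, and regard the algorithm as having $m^2$ rounds. Let $a=\min\{\lfloor\theta m\rfloor+1,m/2\}$. If $a=m/2$, Lemma~\ref{lem:blocks} allows $\beta=1/2$. Otherwise it allows $\beta=\min\{\frac12,\frac{\nu(m-a)}{m-2a}\}$, and this exceeds $\nu+\eps$ because $a>\theta m$. Since $m<\sqrt r+2$ and $\theta\le1/2$,
\[
(a+1)m\le\theta m^2+2m\le\theta r+4\sqrt r+6\le\theta r+10\sqrt r .
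\]
This proves the first lower bound.

For the second, use Lemma~\ref{lem:family}. If $2s\ge r$, part (a) suffices. Otherwise $\theta<1/2$, so $0<\nu\le1/(s+1)\le g/(g+s)$ and part (b) applies. Its value of $\beta$ exceeds $\nu+\eps$ exactly when
\[
s\big((1-2\nu)(\nu+2\eps)+2\nu\eps\big)>\eps r ,
\]
which follows from $(1-2\nu)s\ge\theta r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}[Proof of the upper bound]
Let $b=\lceil\theta r/2\rceil-1$ and $K=(2k)^{1/(b+1)}\le2k^{2/(\theta r)}$. Run Algorithm~\ref{alg:main} with
\[
\zeta=\frac{\sqrt{\theta\eps}}{40},\qquad\Lambda=\frac Mr,\qquad\text{where } M=48^2\left(\frac{\ell}{\theta\eps}+\frac{\ell^2K}{\eps}\right).
\]
Since $\theta\ge\eps$, the budget~\eqref{eq:budget} has the claimed order.

Assume~\eqref{eq:guarantee}, fix $i$, and renumber so that $\xi_t=\xi_{t,i}$ is nonincreasing in $t$. Then $\xi_t\le K$ for $t>b$, and $\sum_t\log_2(1+\xi_t)\le\ell$. So at most $\ell$ of the $\xi_t$ exceed $1$. The others sum to at most $\ell$, because $\xi\le\log_2(1+\xi)$ on $[0,1]$. With the Cauchy--Schwarz inequality, this gives
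\[
\sum_{t>b}\xi_t\le2\ell K,\qquad\sum_{t>b}\sqrt{\xi_t}\le\sqrt{r\ell}+\ell\sqrt K .
\]
Let $\rho=\sqrt{\OPT}+4\zeta$. Since $\OPT\le\nu\le\eps/\theta$, we have $\rho^2\le\OPT+\eps/4\le\eps/\theta$. Using $r-b\ge r/2$,
\[
\frac1{r-b}\sum_{t>b}\err(h_t,D_i)\le\frac1{r-b}\sum_{t>b}\Big(\rho+\sqrt{\xi_t/\Lambda}\Big)^2
\le\rho^2+4\rho\sqrt{\frac\ell M}+4\rho\ell\sqrt{\frac K{rM}}+\frac{4\ell K}M .
\]
By the choice of $M$ and the assumption $\theta r\ge1$, each of the last three terms is at most $\eps/12$. So the average is at most $\OPT+\eps/2$. Also, $b<\theta r/2$ gives $\alpha_b-1\le\frac{\theta}{2(1-\theta)}=\frac{\eps}{2(\nu+\eps)}$. Lemma~\ref{lem:trim} with $U=[b]$ now yields
\[
\err(F_b,D_i)\le\Big(1+\frac{\eps}{2(\nu+\eps)}\Big)\Big(\OPT+\frac\eps2\Big)\le\OPT+\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
We choose an integer $m$, set $s=\lceil r/m\rceil$, and regard the algorithm as having $r'=ms\ge r$ rounds.
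\begin{itemize}[leftmargin=*]
\item If $\nu\le3\eps$, take $m=2$, the family of Lemma~\ref{lem:family}(a), and $\pi=4(\nu+\eps)$. The instances are realizable, and $\pi\beta=2(\nu+\eps)$.
\item If $\nu>3\eps$, take $m=\lceil(\nu+\eps)/(2\eps)\rceil$, so that $m\ge3$ and $2m-3<\nu/\eps$. Apply Lemma~\ref{lem:family}(b) to $r'$ and $s$ with noise $1/4$, which is allowed because $g=s$. Take $\pi=4\nu$. The instances have $\OPT\le\nu$, and
\[
\pi\beta=\nu\cdot\frac{m-1}{m-3/2}=\nu+\frac{\nu}{2m-3}>\nu+\eps .
\]
\end{itemize}
In both cases $1/(4\theta)\le m\le1/\theta\le r$. Hence $s\le4\theta r+1\le5\theta r$ and $r'\le2r$, and the family has size at most $2r$. Also $\pi\le1$ and $\pi\le4\eps/\theta\le4\eps r$. Lemma~\ref{lem:reduction} with $\beta'=\nu+\eps$ gives the lower bound
\[
\Omega\left(\frac{d\,(k/2r)^{1/(5\theta r)}}{\eps\,r^3\log(2r)}\right).
\]
This is $\Omega\big(dk^{1/(5\theta r)}/(\eps r^4)\big)$, because $\theta r\ge1$ and $(2r)^{1/5}\log(2r)=O(r)$.
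\end{proof}

\subsection{Proof of Corollary~\ref{cor:rounds}}

\begin{proof}
Let $c'=1/(20(c+5))$, $z=\theta^{-1}\ln k$ and $R=\ln k/(\theta\ln z)$, so that $k^{1/(\theta R)}=z$. Since $\theta\ge\eps\ge k^{-c'}$, for large $k$ we have $R\le z\le k^{2c'}$ and $\theta R\ge10(c+5)$.

With $r=\lceil2R\rceil$ rounds we have $k^{2/(\theta r)}\le z$. Theorem~\ref{thm:uniform} then uses $O\big(\frac{d}{\theta\eps}\ln^4k\big)$ samples, which is within the budget for large $k$.

With $r=\lfloor R/(5(c+5))\rfloor$ rounds we have $1/\theta\le r\le z\le k^{2c'}$, so the conditions of the lower bound in Theorem~\ref{thm:uniform} hold for large $k$. Since $k^{1/(5\theta r)}\ge z^{c+5}$, that bound is $\Omega(dz^{c+1}/\eps)$. The budget is at most $dz^c/\eps$, and $z\ge\ln k$ tends to infinity. So $r$ rounds do not suffice, and the number of rounds needed is $\Theta(R)$.
\end{proof}

\end{document}
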